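# A Lukacs Theorem for Consistent Imprecise NID Models under a Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imprecise Normalized Infinitely Divisible (INID) models are prior near-ignorance models on the simplex, each generated by a set of Lévy measures. Mangili and Benavoli showed that one of them, the Gamma-INID model, shares the representation invariance of the Imprecise Dirichlet Model (IDM). They suggested that this property is tied to the Laplace exponent of the Gamma distribution. We prove this for all INID models that are consistent and contain at least one Lévy measure whose large jumps have a finite moment of some positive order. If such a model is representation invariant, all its Laplace exponents are mixtures of Gamma exponents. Its inferences then agree with those of a member of an explicit three-parameter family, which joins the IDM to the Gamma-INID model. The agreement holds for every sample when the ratios of the Gamma rates are bounded, and otherwise for every sample whose counts all exceed the prior strength. Conversely, every member of the family is consistent and representation invariant.

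*Keywords:* Prior near-ignorance, Representation invariance, Normalized Infinitely Divisible distribution, Imprecise Dirichlet Model, Lukacs' theorem.

## 1. Introduction

Suppose that $N$ independent observations fall in $M\ge2$ categories, with counts $n=(n_1,\dots,n_M)$, and that we wish to learn the vector $P$ of their probabilities. When nothing is known about $P$, Walley [1, 2] proposed using a set of priors and reporting the lower and upper posterior expectations. His Imprecise Dirichlet Model (IDM) contains all Dirichlet priors whose parameters sum to a fixed strength $s$. It learns from data, and it satisfies the *representation invariance principle* (RIP): splitting or merging categories does not change the inferences about a given event. This matters because, under ignorance, the choice of categories is itself arbitrary.

How special is the IDM in this respect? De Cooman, Miranda and Quaeghebeur [3] raised this question. De Cooman, De Bock and Diniz [4] exhibited infinitely many invariant inference systems, and characterized the immediate predictions of the IDM by means of further principles. Mangili and Benavoli [5] looked for alternatives among the Normalized Infinitely Divisible (NID) distributions [6]. They associated an *Imprecise NID* (INID) model with every set of Lévy measures, and studied three examples. The stable and inverse Gaussian models violate RIP, while the Gamma model with unrestricted scales satisfies it. This led them to suggest that RIP is connected with the form of the Gamma Laplace exponent [5, Sec. 7].

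For a single prior there are many results of this kind. Lukacs [7] characterized the Gamma distribution by the independence of a sum and a proportion. The Dirichlet distribution and process are characterized by neutrality and tail-freeness [8], by conjugacy among homogeneous normalized random measures [9], and by sufficientness postulates [10]. These results do not settle the present question. As observed in [5], RIP constrains only the lower and upper envelopes of a model, and the individual priors of an invariant model need not be invariant. Moreover, the envelopes need not be attained, and the Lévy measures that approach them may degenerate.

The main contribution of this paper is a classification of the INID models that satisfy RIP, under two assumptions. The first is consistency, that is, convergence of the inferences to the observed frequencies. The second is that at least one Lévy measure of the model has large jumps with a finite moment of some positive order. The set of Lévy measures is otherwise arbitrary: we assume no densities, monotonicity, compactness or parametric form.

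Under these assumptions, we show that RIP forces every prior to be a mixture of normalized Gamma distributions. We also show that three numbers determine all inferences from samples whose counts exceed the prior strength. They are the smallest strength, the largest strength and the largest ratio of two rates. When that ratio is finite, they determine the inferences from every sample. The IDM and the Gamma-INID model turn out to be the two ends of this family.

Section 2 gives the definitions. Section 3 introduces the three-parameter family, and Section 4 states the classification. Section 5 discusses its consequences and assumptions. All proofs are in the appendix.

## 2. Imprecise NID models

### 2.1. Consistency and representation invariance

Let $\Delta_M$ be the open unit simplex with $M$ coordinates. We write $p^n=\prod_i p_i^{n_i}$, $|a|=\sum_i a_i$ and $\varphi(p)=\prod_i p_i$. The integral of $f$ under a measure $\mu$ is $\mu(f)$.

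A *model* specifies a nonempty set $\mathscr M_M$ of priors on $\Delta_M$ for each $M\ge2$. Its inferences are

$$\underline E[f|n]=\inf_{\pi\in\mathscr M_M}\frac{\pi(fp^n)}{\pi(p^n)},\qquad \overline E[f|n]=-\underline E[-f|n],$$

where $f$ is a polynomial. These include all predictions about finitely many future observations [5, Sec. 7].

**Definition 1.** A model is *consistent* if, for every $M$ and every polynomial $f$, we have $\underline E[f|n]\to f(p)$ whenever $N\to\infty$ and $n/N\to p\in\Delta_M$.

Suppose that $M'$ categories are grouped into $M\ge2$ nonempty blocks. Write their probabilities as $p_{ij}=q_iv_{ij}$, where $q_i$ is the probability of block $i$ and the $v_{ij}$ are the proportions within it. If the counts $n'$ have block totals $n$, the likelihood is $p^{n'}=v^{n'}q^n$.

**Definition 2.** A model satisfies *RIP* if $\underline E[f(q)|n']=\underline E[f|n]$ for all groupings, all counts $n'$ and all polynomials $f$ on $\Delta_M$.

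This is the property established in [5, Theorems 8 and 9].

### 2.2. The INID class

Let $\nu$ be a measure on $(0,\infty)$ with $\int\min(1,x)\,\nu(dx)<\infty$. We denote by $F_\nu$ the infinitely divisible distribution with Laplace transform $e^{-\psi_\nu}$, where

$$\psi_\nu(u)=\int(1-e^{-ux})\,\nu(dx).$$

It has no atom at zero exactly when $\nu$ has infinite mass. This condition is needed for normalization.

**Definition 3** ([5]). Let $\mathscr V$ be a nonempty set of Lévy measures of infinite mass. The model $\mathrm{INID}(\mathscr V)$ consists of the distributions of

$$P=(X_1,\dots,X_M)/(X_1+\dots+X_M),$$

where the $X_i\sim F_{\alpha_i\nu_i}$ are independent, $\alpha\in\Delta_M$ and $\nu_i\in\mathscr V$. The model is *homogeneous* if $\mathscr V$ has one element.

In [5] the $\alpha_i$ sum to the prior strength. We have absorbed this factor into $\mathscr V$. Every INID model is a model of prior ignorance for the moments of each $P_i$ [5, Theorem 1].

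**Example 1.** The single measure $s e^{-x}dx/x$ generates the IDM. The measures $se^{-\beta x}dx/x$, with $\beta>0$, generate the Gamma-INID model.

## 3. Gamma models with restricted rates

**Definition 4.** Let $0\le s_0\le s<\infty$ with $s>0$, and let $1\le\kappa\le\infty$. The model $\mathscr G(s_0,s,\kappa)$ is the INID model generated by the measures $\theta e^{-\beta x}dx/x$, for all positive real $\theta,\beta$ with $s_0\le\theta\le s$ and $1\le\beta\le\kappa$.

Its priors are obtained by normalizing independent Gamma variables with shapes $a_i>0$ and rates $\beta_i$, where $s_0\le|a|\le s$ and $1\le\beta_i\le\kappa$. We call them *Gamma priors*. They are the scaled Dirichlet distributions [11], with densities proportional to

$$p^a\Big(\sum_i\beta_ip_i\Big)^{-|a|}\varphi(p)^{-1}. \tag{1}$$

Only the ratios of the rates matter.

**Example 1 (continued).** The IDM is $\mathscr G(s,s,1)$, and the Gamma-INID model is $\mathscr G(s,s,\infty)$.

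**Proposition 1.** *Every model $\mathscr G(s_0,s,\kappa)$ is consistent and satisfies RIP. If $N\to\infty$ and $n_1/N\to p\in(0,1)$, then*

$$N\Big(\overline E[P_1|n]-\frac{n_1}N\Big)\to\frac{s\,\kappa(1-p)}{p+\kappa(1-p)}, \tag{2}$$

*where the limit is read as $s$ when $\kappa=\infty$.*

The invariance follows by adapting the argument of [5, Theorem 9]. Formula (2) shows that different pairs $(s,\kappa)$ give different inferences. In particular, the models with $1<\kappa<\infty$ differ from every IDM and from every Gamma-INID model.

## 4. The invariant INID models

Our moment condition concerns a single element of $\mathscr V$:

$$\int_1^\infty x^r\,\nu^*(dx)<\infty\quad\text{for some }\nu^*\in\mathscr V\text{ and some }r>0. \tag{3}$$

It holds whenever $\mathscr V$ contains a Gamma, inverse Gaussian or stable Lévy measure.

**Theorem 1.** *Suppose that (3) holds and that $\mathrm{INID}(\mathscr V)$ is consistent and satisfies RIP.*

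*(a) For each $\nu\in\mathscr V$ there is a finite measure $U_\nu$ on $(0,\infty)$ such that*

$$\psi_\nu(u)=\int\log(1+u/\beta)\,U_\nu(d\beta). \tag{4}$$

*The total masses of the $U_\nu$ are bounded.*

*Let $s_0$ and $s$ be the infimum and supremum of these masses. Let $\kappa$ be the supremum of $\beta'/\beta$ over all $\beta,\beta'$ in the union of the supports of the $U_\nu$.*

*(b) Every prior of $\mathrm{INID}(\mathscr V)$ is a mixture of priors of $\mathscr G(s_0,s,\kappa)$.*

*(c) If $\kappa<\infty$, the two models give the same inferences for every $M$ and every $n$, including $n=0$. If $\kappa=\infty$, they give the same inferences whenever $\min_i n_i>s$.*

Distributions of the form (4) are generalized Gamma convolutions, and $U_\nu$ is their Thorin measure [12].

The proof works with the closed convex cone generated by the priors. RIP makes this cone stable under conditioning on the proportions within blocks. An extreme element cannot be changed by such conditioning, and this is the independence required by Lukacs' theorem.

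The difficulty is that extreme elements are only limits of rescaled priors. In such a limit a variable $X_i$ could consist of a single jump. Its proportions would then be trivial, and their independence from $X_i$ would say nothing. We exclude this in Lemma 5, by showing that it would let us construct elements of the cone that vanish ever faster at the boundary of the simplex. Consistency and RIP forbid this.

## 5. Discussion

### 5.1. Comparison with the two known models

The first consequence explains why the invariant alternative found in [5] had to be non-homogeneous.

**Corollary 1.** *Under the assumptions of Theorem 1, if $\mathscr V$ is finite then all priors of the model are Dirichlet. In particular, a homogeneous INID model satisfying (3) is consistent and satisfies RIP if and only if it is an IDM.*

The second consequence identifies the Gamma-INID model as the most cautious one for a given strength.

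**Corollary 2.** *Under the assumptions of Theorem 1, the inferences of the Gamma-INID model of strength $s$ encompass those of $\mathrm{INID}(\mathscr V)$. In particular, for $N\ge1$,*

$$\frac{n_i-s}N\le\underline E[P_i|n]\le\overline E[P_i|n]\le\frac{n_i+s}N.$$

*For the samples covered by Theorem 1(c), the inferences of $\mathrm{INID}(\mathscr V)$ in turn encompass those of the IDM of strength $s$.*

Thus, although Definition 1 prescribes no rate of learning, these models have imprecision at most $2s/N$.

### 5.2. Scope of the result

Statement (a) cannot be strengthened to say that each $\nu$ is a Gamma measure. We may add to the generators of $\mathscr G(s_0,s,\kappa)$ any $\nu$ whose Thorin measure has mass in $[s_0,s]$ and support in $[1,\kappa]$. By the proof of (b), no inference changes.

Consistency cannot be dropped. The measures $\theta e^{-x}dx/x$, with $\theta>0$, generate the set of all Dirichlet priors. This model satisfies RIP and (3), but it is vacuous.

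Condition (3) is used only to construct the cutoff function (A.6). We have not proved that it can be removed. We also make no claim of equality in (c) when $\kappa=\infty$ and some count is at most $s$, although (b) still applies there.

## 6. Conclusions

For consistent INID models satisfying (3), representation invariance is indeed a property of the Gamma Laplace exponent. Up to the equivalence in Theorem 1(c), choosing such a model amounts to choosing a range of strengths and a bound on the ratio of the rates. Other Lévy measures can give different large-sample inferences only by giving up RIP, consistency or (3). Invariant models outside the INID class are not covered by our result.

## Appendix A. Proofs

We use the following standard results.

* *Milman's and Choquet's theorems* [13]. If a metrizable compact convex set is the closed convex hull of $A$, its extreme points lie in the closure of $A$. Each of its points is the barycenter of a probability measure on the extreme points.
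* *The extended continuity theorem* [14, XIII.1]. If the Laplace transforms of measures on $[0,\infty)$ have a finite limit on $(0,\infty)$, the measures converge vaguely to a measure with that transform.
* *Lukacs' theorem* [7]. Let $X',X''$ be independent, positive and nondegenerate. If $X'/(X'+X'')$ is independent of $X'+X''$, they are Gamma variables with a common rate.

The letter $C$ denotes finite constants that may change from line to line.

### Appendix A.1. Proof of Proposition 1

Rescale the rates so that $|\beta|=1$. Then

$$\varphi^{s}\le p^a\Big(\sum_i\beta_ip_i\Big)^{-|a|}\le\varphi^{-s}. \tag{A.1}$$

Let $O$ be a neighborhood of the limit of $n/N$ in $\Delta_M$. The posterior probability of its complement is at most

$$\int_{O^c}p^n\varphi^{-s-1}dp\Big/\int p^n\varphi^{s-1}dp.$$

This bound tends to zero and does not depend on the prior, which proves consistency.

Now group the categories. Given $v$, the block sums of the Gamma variables are independent Gamma variables, with shapes $\sum_ja_{ij}$ and rates $\sum_j\beta_{ij}v_{ij}\in[1,\kappa]$. Since $p^{n'}=v^{n'}q^n$, the posterior of $q$ is a mixture of posteriors of the coarse model. Conversely, given a coarse prior, split its shapes arbitrarily and take $\beta_{ij}=\beta_i$. Then $q$ and $v$ are independent, and we recover the coarse posterior. This proves RIP.

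For (2) we may therefore take $M=2$. With $y=p_1/p_2$, the posterior density of $\log y$ is proportional to $y^{n_1+a_1}(1+y)^{-N}(\beta_1y+\beta_2)^{-|a|}$. Its derivative integrates to zero, so

$$NE[P_1|n]-n_1=a_1-|a|\,E\Big[\frac{\beta_1P_1}{\beta_1P_1+\beta_2P_2}\,\Big|\,n\Big].$$

The integrands are bounded and equicontinuous at $P_1=p$, and the posteriors concentrate there uniformly. Taking the supremum over the parameters gives (2). ∎

### Appendix A.2. The cone generated by the model

From now on the assumptions of Theorem 1 hold. Let $\mathscr K_M$ be the vague closure, among Radon measures on $\Delta_M$, of the convex cone generated by $\mathscr M_M$.

**Lemma 1.** *For each $M$ there is an integer $b=b_M\ge1$ with the following properties.*

*(a) The set $\mathscr K_M^1=\{\mu\in\mathscr K_M:\mu(\varphi^{b+1})=1\}$ is a compact convex base of $\mathscr K_M$. Its extreme points are limits of multiples of priors.*

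*(b) For every nonempty open $J\subset\Delta_M$ there is $C_J<\infty$ such that*

$$\mu(\varphi^b)\le C_J\,\mu(J)\qquad(\mu\in\mathscr K_M). \tag{A.2}$$

*(c) Group $M'$ categories into $M$ blocks, and let $q_*$ denote the image under $p\mapsto q$. If all entries of $n'$ exceed $b_M$ and $b_{M'}$, then $\mu\mapsto q_*(v^{n'}\mu)$ maps $\mathscr K_{M'}$ onto $\mathscr K_M$.*

*(d) If $\mu\in\mathscr K_{M'}$ and $g(v)\ge0$ is Borel, then $q_*(g\mu)$ is an increasing limit of elements of $\mathscr K_M$. It therefore satisfies (A.2), and it belongs to $\mathscr K_M$ if it is finite.*

*Proof.* Apply consistency to $f=\varphi$ and $n=(b,\dots,b)$. For some $b$ and $c>0$, every prior satisfies $\pi(\varphi^{b+1})\ge c\,\pi(\varphi^b)$. With the compact set $I=\{\varphi\ge c/2\}$, this gives $\pi(\varphi^b)\le(2/c)\pi(I)$. The last inequality passes to $\mathscr K_M$. Hence, in $\mathscr K_M$, vague convergence $\mu_t\to\mu$ implies weak convergence $\varphi^{b+1}\mu_t\to\varphi^{b+1}\mu$. It follows that $\mathscr K_M^1$ is compact and is the closed convex hull of the normalized priors. Milman's theorem gives (a).

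Consequently, when all counts exceed $b$, the closed convex hull of the posteriors is

$$\{p^n\mu/\mu(p^n):\mu\in\mathscr K_M^1\}.$$

By consistency, every $\mu\in\mathscr K_M^1$ has full support. The function $\mu\mapsto\mu(J)$ is thus positive and lower semicontinuous on $\mathscr K_M^1$, so it is bounded below there. Since $\mu(\varphi^b)$ is bounded above, (b) follows.

By RIP and separation by polynomials, $q_*$ maps the closed convex hull of the fine posteriors onto that of the coarse posteriors. Dividing by $q^n$ gives (c).

By (c), $q_*(g_0v^{n'}\mu)\in\mathscr K_M$ whenever $g_0(v)$ is a polynomial with nonnegative coefficients. Bernstein approximation extends this to nonnegative functions that are continuous on the product of the closed simplexes. Approximation in $L^1(p^{n'}\mu)$ extends it to bounded Borel $g_0\ge0$. Finally, $g$ is the increasing limit of $\min(g,jv^{n'})$ as $j\to\infty$. ∎

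By (a) and (b), a mixture of elements of $\mathscr K_M$ belongs to $\mathscr K_M$ as soon as it is finite on one nonempty open set.

We regard $\mu\in\mathscr K_2$ as a measure in $y=p_1/p_2$. For $\mu\ne0$ define its *exponent*

$$e(\mu)=\sup\Big\{e\in\mathbb R:\int_{y\le1}y^{-e}\,d\mu<\infty\Big\}.$$

**Lemma 2.** *The supremum $S$ of the exponents is finite. For $M=2$, the sequence $N\,\overline E[P_1|(0,N)]$ is bounded.*

*Proof.* We first find $D\ge1$ such that

$$\mu(y\le\varepsilon)\le D\,\mu(y\le\varepsilon/2)\qquad(\mu\in\mathscr K_2,\ 0<\varepsilon\le1). \tag{A.3}$$

Fix $l>\max(b_2,b_3)$. By Lemma 1(c), $\mu$ is the image of $(v_2v_3)^l\mu'$ under $y=p_1/(p_2+p_3)$, where $\mu'\in\mathscr K_3$ and $v_j=p_j/(p_2+p_3)$.

Consider the part of $\{y\le\varepsilon\}$ where $p_3\le p_2$. There $p_1\le2\varepsilon p_2$, so $p_2\ge1/4$ and $v_2v_3\le8p_3(1-p_3)$. Apply Lemma 1(d) and (A.2) with blocks $\{1,2\},\{3\}$ and $g=1\{p_1\le2\varepsilon p_2\}$. The mass of this part is then at most

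$$C\mu'\big(p_1\le2\varepsilon p_2,\ \ 3<p_3/(1-p_3)<4\big).$$

On the latter set $3p_2<p_3<12p_2$. Hence $y\le\varepsilon/2$ and $v_2v_3\ge3/52$, so the bound is at most $C\mu(y\le\varepsilon/2)$. The part where $p_2\le p_3$ is symmetric. This proves (A.3), and iteration gives $S\le\log_2D$.

Let $\pi$ be a binary prior and let $N\ge b=b_2$. We have $\pi(p_2^N)\ge e^{-1}\pi(y\le1/N)$. On $\{y\le1\}$ we have $Np_1p_2^N\le Ny\,2^{-Ny}$. Splitting at the points $2^j/N$ and using (A.3) bounds the integral over this set by $C\pi(y\le1/N)$.

On $\{y>1\}$ we have $p_1p_2^N\le2^{2b-N}\varphi^b$. By (A.2) and (A.3), this set contributes at most $CN2^{-N}D^{1+\log_2N}\pi(y\le1/N)$. Thus $N\pi(p_1p_2^N)\le C\pi(p_2^N)$. ∎

### Appendix A.3. Regularity of the Lévy measures

**Lemma 3.** *Every $\nu\in\mathscr V$ has the form $\theta_\nu h_\nu(x)\,dx/x$, with $0\le h_\nu\le1$ and $\sup_\nu\theta_\nu<\infty$. Moreover, there are numbers $u_j>0$ such that $h_\nu(x/u_j)\to1$ in $L^1(e^{-x}dx)$.*

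We call $(u_j)$ a *flat sequence* for $\nu$.

*Proof.* For $k\ge1$ define the positive continuous function

$$\chi_k(u)=\frac1{\Gamma(k)}\int(ux)^ke^{-ux}\,\nu(dx).$$

Use $\nu$ in every category. Take one unobserved category, labelled $0$, and further categories with counts $n_i\ge1$. The moment formula of [5, Eq. (7)] (see also [9]) reads

$$\pi(p^n)=\frac1{\Gamma(N)}\int\prod_iE\big[(uX_i)^{n_i}e^{-uX_i}\big]\frac{du}u.$$

For $n_i\ge1$, the $i$-th factor is $e^{-\alpha_i\psi_\nu}$ times a polynomial in $\alpha_i$ with nonnegative coefficients. Its lowest term is $\alpha_i\Gamma(n_i)\chi_{n_i}$. Hence, as $\alpha_0\to1$,

$$E[P_0|n]\to\frac{Q(\chi_1)}N,\qquad E[P_i|n]\to\frac{n_i}N\,Q\Big(\frac{\chi_{n_i+1}}{\chi_{n_i}}\Big),$$

where $Q$ is the probability measure proportional to $e^{-\psi_\nu}\prod_{i\ne0}\chi_{n_i}\,du/u$.

Fix $J\ge2$ and positive integers $r_1,\dots,r_J$. Let $Q_m$ correspond to the sample with $mr_k$ categories of count $k$, for each $k\le J$. For $k<J$, merge the categories of count $k$ into one block. RIP and consistency give $Q_m(\chi_{k+1}/\chi_k)\to1$.

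The same holds for the measure $Q_m'$ obtained by lowering one count from $k+1$ to $k$. Therefore

$$Q_m(\chi_k/\chi_{k+1})=1/Q_m'(\chi_{k+1}/\chi_k)\to1.$$

Since $z+1/z-2\ge0$, with equality only at $z=1$, we get $\chi_{k+1}/\chi_k\to1$ in $Q_m$-probability.

Put $Z=\prod_k\chi_k^{r_k/|r|}$. The measure $Q_m$ is proportional to $Z^{(m-1)|r|}Q_1$, and $Q_1$ has full support. Hence $Z$, and with it $\chi_1$, tends in $Q_m$-probability to $\sup Z\in(0,\infty]$. By RIP and Lemma 2, $Q_m(\chi_1)\le C$, where $C$ depends only on the model. So $\sup Z\le\min(C,\sup\chi_1)$. Letting one $r_k$ tend to infinity gives

$$\chi_k(u)\le\theta_\nu:=\sup\chi_1\le C\qquad\text{for all }k,u.$$

Let $G_k$ be a Gamma variable with shape $k$ and rate 1. For continuous $f\ge0$ with compact support,

$$\int E f(kx/G_k)\,\nu(dx)=\int f(z)\chi_k(k/z)\frac{dz}z\le\theta_\nu\int f(z)\frac{dz}z.$$

Letting $k\to\infty$, Fatou's lemma gives $\nu\le\theta_\nu\,dx/x$. Finally, $\chi_1(u)=\theta_\nu\int e^{-x}h_\nu(x/u)\,dx$, so any maximizing sequence for $\chi_1$ is flat. ∎

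Put $s_0=\inf\theta_\nu$ and $s=\sup\theta_\nu$. We will see that these are the numbers in Theorem 1.

We use the same symbol for a distribution and its distribution function. Differentiating the Laplace transform gives the classical identity

$$\int f\,dF_\lambda=\iint f(z+r)\,\frac z{z+r}\,\lambda(dz)F_\lambda(dr). \tag{A.4}$$

Hence $F_{\alpha\nu}(dx)=\alpha\theta_\nu h_{\nu,\alpha}(x)\,dx/x$, where

$$h_{\nu,\alpha}(x)=\int_{[0,x)}h_\nu(x-r)F_{\alpha\nu}(dr)\le F_{\alpha\nu}(x).$$

It follows that $x^{-\alpha\theta_\nu}F_{\alpha\nu}(x)$ is nonincreasing. Thus $F_{\alpha\nu}$ is positive on $(0,\infty)$ and

$$F_{\alpha\nu}(cx)\le c^{\alpha\theta_\nu}F_{\alpha\nu}(x)\qquad(c\ge1). \tag{A.5}$$

The map $\alpha\mapsto h_{\nu,\alpha}$ is continuous in $L^1_{\rm loc}$ for $\alpha\ge0$, with $h_{\nu,0}=h_\nu$. By Scheffé's lemma, it is continuous in $L^1(dx/x)$ for $\alpha>0$.

### Appendix A.4. Constructing elements of the cone

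For nonnegative $g_i\in L^1(dx/x)$, let $[g_1,\dots,g_M]$ be the image of $\prod_i g_i(x_i)\,dx_i/x_i$ under $x\mapsto x/|x|$.

For $\omega>0$, consider the finite products

$$\prod_jh_{\nu_j}(v_jx),\qquad \nu_j\in\mathscr V,\quad v_j>0,\quad \sum_jv_j=\omega.$$

Let $\mathscr H(\omega)$ be their weak\* closed convex hull in $L^\infty(0,\infty)$. Let $\mathscr A_M$ be the weak\* closure of $\bigcup_\omega\mathscr H(\omega)^M$.

The set $\mathscr A_M$ is stable under a common dilation of its entries. It is also stable under entrywise products, because multiplication is separately weak\* continuous. Any $M$-tuple formed from the two entries of an element of $\mathscr A_2$ belongs to $\mathscr A_M$.

**Lemma 4.** *Let $H\in\mathscr A_M$ with $H_i(x)=O(x^{-s-1})$ as $x\to\infty$. If $a_i>0$ and $s_0\le|a|\le s$, then $[x^{a_1}H_1,\dots,x^{a_M}H_M]\in\mathscr K_M$.*

*Proof.* Take a refined prior whose variables have densities $g_{ij}$ with respect to $dx/x$. Given $v$, the distribution of $q$ is proportional to

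$$\Big[\prod_jg_{1j}(v_{1j}x),\dots,\prod_jg_{Mj}(v_{Mj}x)\Big].$$

The $g_{ij}$ are bounded and integrable, so this measure is continuous in $v$ in total variation. By Lemma 1(d), it lies in $\mathscr K_M$ for every $v$. A common dilation has no effect on it, so it is enough that $\sum_jv_{ij}$ be the same for all $i$.

By continuity in $a$, we may assume that $|a|=\tau\theta_{\nu'}+(1-\tau)\theta_{\nu''}$, with $\nu',\nu''\in\mathscr V$ and $0<\tau<1$. Put $\alpha_i'=\tau a_i/|a|$ and $\alpha_i''=(1-\tau)a_i/|a|$. For $u',u''>0$ let

$$g_i(x)=h_{\nu',\alpha_i'}(x/u')\,h_{\nu'',\alpha_i''}(x/u'').$$

We claim that $[g_1H_1,\dots,g_MH_M]\in\mathscr K_M$. If the $H_i$ are finite products with a common $\omega$, introduce one category for each factor of each $g_iH_i$. Multiply the $\alpha_i',\alpha_i''$ by $1-\varepsilon$, share $\varepsilon$ among the other categories, and let $\varepsilon\to0$. The general case follows by multilinearity and weak\* continuity, since the $g_i$ are integrable.

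Now let $(u_j)$ be flat for some $\nu$, and write $F=F_{\alpha\nu}$ and $\theta=\theta_\nu$. For $z>0$,

$$\psi_\nu(zu_j)-\psi_\nu(u_j)=\theta\int(e^{-x}-e^{-zx})h_\nu(x/u_j)\frac{dx}x\to\theta\log z.$$

The continuity theorem gives $F(x/u_j)/F(1/u_j)\to x^{\alpha\theta}$. The functions $h_{\nu,\alpha}(x/u_j)/F(1/u_j)$ are bounded by this ratio, and hence by $\max(1,x^{\alpha\theta})$. Their integrals over $(0,R]$ with respect to $dx/x$ tend to $R^{\alpha\theta}/(\alpha\theta)$, for every $R$. They therefore converge to $x^{\alpha\theta}$ in $L^1((0,R],dx/x)$.

Let $u',u''$ run along flat sequences. The normalized $g_i$ then tend to $x^{a_i}$ in $L^1((0,R],dx/x)$ and are bounded by $\max(1,x^s)$. The decay of $H_i$ controls the tails, and the lemma follows. ∎

We now use (3). With $h=h_{\nu^*}$ and an integer $m\ge(s+1)/r$, define

$$K(x)=\Big(\int_1^2h(vx)\,h((3-v)x)\,dv\Big)^m. \tag{A.6}$$

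Then $K\in\mathscr H(3m)$. The integral is at most $x^{-1}\int_x^{2x}h=O(x^{-r})$, so $K(x)\le\min(1,Cx^{-s-1})$. Along a flat sequence for $\nu^*$, we have $K(x/u_j)\to1$ uniformly on compact subsets of $(0,\infty)$.

### Appendix A.5. Limits of priors

Let $\mu=\lim_tB_t\pi_t\ne0$, where $B_t>0$ and the binary prior $\pi_t$ has parameters $\alpha_i^t,\nu_i^t$. We often omit $t$, and write

$$\lambda_i=\alpha_i\nu_i,\qquad F_i=F_{\lambda_i},\qquad\Lambda=B_t\,F_1\otimes F_2.$$

On the positive quadrant put $y=x_1/x_2$, $w=\max(x_1,x_2)$ and $W_L=\{1/L\le y\le L\}$. For each $L\ge1$, the masses $\Lambda(W_L)$ are bounded in $t$.

**Lemma 5.** *If $e(\mu)>0$, then for every $L$*

$$\lim_{\delta\to0}\limsup_t\int_{W_L}\frac{F_1(\delta w)}{F_1(w)}\,d\Lambda=0. \tag{A.7}$$

*Proof.* We prove two claims.

1. If (A.7) holds for all $L$, then $e(\mu)\le s$.
2. If (A.7) fails for some $L$ and $e(\mu)>0$, then for every $a_1\in(0,s)$ there is a nonzero $\sigma\in\mathscr K_2$ with $e(\sigma)\ge e(\mu)+a_1$.

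These claims imply the lemma. If $S>s$, Choquet's theorem gives an extreme point with exponent above $\max(s,S-s/2)$. By Lemma 1(a) the claims apply to it, and with $a_1=s/2$ they produce an exponent above $S$. Hence $S\le s$. A failure of (A.7) with $e(\mu)>0$ now contradicts Claim 2, on taking $a_1>s-e(\mu)$.

*Proof of Claim 1.* Let $0<\delta<\eta\le1$. By (A.5),

$$\Lambda(\delta\le y\le\eta)\ge\int_{1/2\le y\le1}\frac{F_1(\eta w)-F_1(\delta w)}{F_1(w)}\,d\Lambda\ge\eta^s\Lambda(1/2\le y\le1)-\int_{W_2}\frac{F_1(\delta w)}{F_1(w)}\,d\Lambda.$$

Letting $t\to\infty$ and then $\delta\to0$ gives $\mu(y\le\eta)\ge\eta^s\mu(1/2<y<1)$. Since $\mu$ has full support, $e(\mu)\le s$.

*Proof of Claim 2.* Along a subsequence there are $\delta_t\to0$ and $\varepsilon>0$ such that $F_1(\delta_tw)\ge\varepsilon F_1(w)$ on a part of $W_L$ of $\Lambda$-mass at least $3\varepsilon$. All statements below are for large $t$.

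*Step 1: a mixing measure.* On $W_L$ we have $x_1\le w\le Lx_1$. For $R\ge1$, (A.5) gives

$$\begin{aligned}\int_{W_L}\frac{F_2(Rw)}{F_2(w)}\,d\Lambda&\le L^sB_t\int\big(F_2(Lx_1)-F_2(x_1/L)\big)\frac{F_2(RLx_1)}{F_2(Lx_1)}\,F_1(dx_1)\\&\le L^s\Lambda\big(1/(RL)\le y\le L\big).\end{aligned}$$

The upper limit of the last expression is at most $L^s\mu(y\le L)$, which is finite because $e(\mu)>0$. By Markov's inequality there is $C_0$, independent of $R$, such that $F_2(Rw)\le C_0F_2(w)$ on $W_L$ outside a set of mass $\varepsilon$.

Fix $R\ge1$ with $R^s\ge2C_0/\varepsilon$. Let $A$ be the part of $W_L$ where both $F_1(\delta_tw)\ge\varepsilon F_1(w)$ and $F_2(Rw)\le C_0F_2(w)$. Then $\Lambda(A)\ge2\varepsilon$. Define

$$\Psi(w)=B_tF_1(\delta_tw)F_2(w).$$

By (A.5), $w^{-s}\Psi(w)$ is continuous and nonincreasing, and it tends to zero at infinity. It therefore equals $\rho((w,\infty))$ for a measure $\rho$. Since $\delta_tR\le1$, on $A$ we have $\Psi(Rw)\le(C_0/\varepsilon)\Psi(w)$. Hence, on $A$,

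$$\rho((w,Rw])\ge\tfrac12w^{-s}\Psi(w)\ge\tfrac\varepsilon2w^{-s}B_tF_1(w)F_2(w). \tag{A.8}$$

*Step 2: selecting one jump of each variable.* Use (A.4) to write $x_i=z_i+r_i$, and let $0<\gamma\le1/2$. If $x\in W_L$ and $z_1\le\gamma x_1$, then $z_1\le2\gamma r_1$ and $(r_1,x_2)\in W_{2L}$. Since $\lambda_1\le s\,dz/z$, this event has mass at most $2\gamma s\Lambda(W_{2L})$. The same bound holds for $z_2$. Fix $\gamma$ so that the two bounds sum to at most $\varepsilon$.

Let $A'$ be the set of $z$ for which some $x\in A$ satisfies $\gamma x_i\le z_i\le x_i$, $i=1,2$. By (A.4) and (A.5),

$$\varepsilon\le B_t\int_{A'}\prod_iF_i(z_i/\gamma)\,\lambda_i(dz_i)\le\gamma^{-s}B_t\int_{A'}\prod_iF_i(z_i)\,\lambda_i(dz_i). \tag{A.9}$$

*Step 3: the new element.* Replace $K$ by a fixed dilate that is at least $1/2$ on $[\gamma/(LR),1]$. Put $a_2=s-a_1$ and

$$T(z)=z_1^{a_1}z_2^{a_2}\int K(z_1/c)K(z_2/c)\,\rho(dc).$$

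Let $\sigma_t$ be the image of $T\cdot(\lambda_1\otimes\lambda_2)$ under $z\mapsto z_1/z_2$. By Lemma 4, it is a mixture over $c$ of elements of $\mathscr K_2$.

On $A'$, inequality (A.8) gives

$$T(z)\ge(\gamma/L)^s(\varepsilon/8)\,B_tF_1(z_1)F_2(z_2).$$

By (A.9), $\sigma_t(\gamma/L\le y\le L/\gamma)$ is therefore bounded away from zero.

For an upper bound, now let $w=\max(z_1,z_2)$. Since $\Psi$ is nondecreasing, $\rho((2^{-j}w,\infty))\le2^{js}w^{-s}\Psi(w)$ for $j\ge0$. Together with $K(x)\le\min(1,Cx^{-s-1})$, this gives

$$T(z)\le C(z_1/w)^{a_1}\Psi(w).$$

We also have, for $\xi>0$,

$$\lambda_i((\xi,2\xi])\,F_i(\xi)\le F_i(3\xi)-F_i(\xi).$$

Indeed, write $X_i$ as the sum of a Poisson process with intensity $\lambda_i$. The left side is the probability that one jump lies in $(\xi,2\xi]$ and the others sum to at most $\xi$.

Fix an integer $d\ge-1$. For $l\in\mathbb Z$ consider the box $(2^l,2^{l+1}]\times(2^{l+d},2^{l+d+1}]$. On it $F_2(w)\le4^sF_2(2^{l+d})$. Also $\delta_tw\le2^l$ once $t$ is large, uniformly in $l$. The mass of the box under $T\cdot(\lambda_1\otimes\lambda_2)$ is thus at most

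$$C2^{-a_1d}\,\Lambda\big((2^l,3\cdot2^l]\times(2^{l+d},3\cdot2^{l+d}]\big).$$

Sum over $l$ and over three adjacent values of $d$. For $d\ge0$ we obtain

$$\limsup_t\sigma_t\big(2^{-d-1}<y<2^{-d+1}\big)\le C2^{-a_1d}\,\mu\big(2^{-d}/6\le y\le6\cdot2^{-d}\big), \tag{A.10}$$

with $C$ independent of $d$.

The case $d=0$ and Lemma 1 show that $\sigma_t\in\mathscr K_2$ and that a subsequence converges to some $\sigma\in\mathscr K_2$. The lower bound gives $\sigma\ne0$, and (A.10) gives $e(\sigma)\ge e(\mu)+a_1$. ∎

**Lemma 6.** *Let $\mu$ be an extreme point of $\mathscr K_2^1$ with $\mu(y^\eta+y^{-\eta})<\infty$ for some $\eta>0$. Then $\mu$ is a multiple of a Gamma prior, with shapes satisfying $a_1+a_2\le s$ and rates $\beta_1,\beta_2$. Moreover, there are $\nu_i^t\in\mathscr V$, $c_t>0$ and $\gamma_i>0$ such that, in the weak\* sense,*

$$h_{\nu_i^t}(c_tx)\to\gamma_ie^{-\beta_ix},\qquad i=1,2. \tag{A.11}$$

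*Proof.* Write $\mu=\lim B_t\pi_t$. The measure $\mu$ is finite. By symmetry, (A.7) holds for both $F_1$ and $F_2$.

*Step 1: there is a single scale.* Fix $L\ge2$ and a small $\varepsilon<1/2$. Choose $\delta<1$ so that, for large $t$,

$$F_i(\delta w)\le\varepsilon F_i(w),\qquad i=1,2,$$

on $W_L$ outside a set of mass $\varepsilon$. Let $w^*$ be the largest $w$ satisfying both inequalities. Then, for large $t$,

$$\Lambda(w\le w^*)\le4\Lambda\big((\delta w^*,w^*]^2\big)\le4\Lambda(W_{1/\delta})\le C_1:=4\mu(1)+1.$$

Hence $\Lambda(w\le\delta w^*)\le C_1\varepsilon^2$. So $w\in[\delta w^*,w^*]$ on $W_L$ outside a set of mass $\varepsilon+C_1\varepsilon^2$.

Let $c_t$ be a median of $w$ under $\Lambda$ restricted to $W_2$. For small $\varepsilon$ it lies in that interval. Divide both variables by $c_t$. The restrictions of $\Lambda$ to each $W_L$ are now tight in the open quadrant, and $B_tF_1(1)F_2(1)$ is bounded.

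*Step 2: the limit is an NID prior.* Pass to a subsequence along which $h_{\nu_i^t}(c_tx)\to h_i$ in the weak\* sense and $\alpha_i^t\theta_{\nu_i^t}\to\tau_i$. Then $\tau_1+\tau_2\le s$. Put $\lambda_i^\infty=\tau_ih_i\,dx/x$.

The Laplace transform of $F_i/E[e^{-X_i}]$ at $z>0$ converges to

$$\exp\Big(-\int(e^{-x}-e^{-zx})\,\lambda_i^\infty(dx)\Big).$$

These measures thus converge vaguely on $[0,\infty)$ to a measure $\tilde F_i$.

By (A.5), $E[e^{-X_i}]\le CF_i(1)$. So we may assume that $B_tE[e^{-X_1}]E[e^{-X_2}]$ has a finite limit $B$. By tightness, $\mu$ is the image under $y$ of $B\tilde F_1\otimes\tilde F_2$, restricted to the open quadrant. Since $\mu$ is finite and nonzero, both $\tilde F_i$ are finite. Letting $z\to0$ shows that $\lambda_i^\infty$ is a Lévy measure and that $\tilde F_i$ is a multiple of $F_{\lambda_i^\infty}$.

Neither $\tilde F_i$ has an atom at zero. Otherwise, for large $t$, the ratio $F_i(\delta w)/F_i(w)$ would be bounded below on compact sets by a positive constant independent of $\delta$, contrary to (A.7). Hence $\mu$ is a multiple of the distribution of $Y_1/Y_2$, where the $Y_i\sim F_{\lambda_i^\infty}$ are independent and positive.

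*Step 3: Lukacs' theorem.* Split category 1 of $\pi_t$ into two categories, each with Lévy measure $\lambda_1/2$. Let $V$ be the proportion of the first within the pair, and let $g:[0,1]\to[0,1]$ be continuous. By Lemma 1(d), the measure $B_tE[g(V);\,y\in\cdot\,]$ lies in $\mathscr K_2$.

The vague convergence of Step 2 also holds for the two halves. With Step 1, it shows that these measures converge to

$$\mu_g=\mu(1)\,E\big[g(Y'/Y_1);\ Y_1/Y_2\in\cdot\,\big],$$

where $Y_1=Y'+Y''$ is the sum of two independent, identically distributed halves. Now $\mu=\mu_g+\mu_{1-g}$, with both terms in $\mathscr K_2$. By extremality, $\mu_g$ is a multiple of $\mu$. So $Y'/Y_1$ is independent of $Y_1/Y_2$. For purely imaginary $z$ this gives

$$\Big(E[g(Y'/Y_1)Y_1^{z}]-E[g(Y'/Y_1)]\,E[Y_1^{z}]\Big)E[Y_2^{-z}]=0.$$

The moments $E[Y_2^{\pm\eta}]$ are finite. The last factor is therefore analytic in a strip, and its zeros are isolated. By continuity the first factor vanishes identically, so $Y'/Y_1$ is independent of $Y_1$.

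By Lukacs' theorem $Y_1$ is a Gamma variable, and by symmetry so is $Y_2$. Thus $\tau_ih_i=a_ie^{-\beta_ix}$. This gives (A.11), and $a_i\le\tau_i$ because $h_i\le1$. ∎

### Appendix A.6. Proof of Theorem 1

Let $G,G'$ be independent Gamma variables with shape $s/2$ and rate 1. Let $\mathscr R$ be the set of ratios $\beta_2/\beta_1$ of the extreme points in Lemma 6 that have $a_1=a_2=s/2$. It is stable under inversion.

Suppose that a nonzero $\mu\in\mathscr K_2$ has $\mu(y^\eta)<\infty$ for all $|\eta|<s/2$. Almost every extreme point in its Choquet representation has the same property. By Lemma 6, such a point is a multiple of a Gamma prior with $a_1+a_2\le s$. Finiteness of the moments forces $a_1,a_2\ge s/2$, so both shapes equal $s/2$. We conclude that

$$\mu\text{ is a multiple of the distribution of }R\,G/G',\qquad R\in\mathscr R, \tag{A.12}$$

with $R$ independent of $(G,G')$. The distribution of $R$ is unique, because the characteristic function of $\log G$ has no zeros.

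By Lemma 4, (A.12) applies to $[x^{s/2}H_1,x^{s/2}H_2]$ for every $H\in\mathscr A_2$ whose entries are nonzero and $O(x^{-s-1})$. The pair $(K,K)$ shows that $\mathscr R$ is nonempty. After a change of scale, (A.11) then provides a sequence with

$$h_{\nu^t}(c_tx)\to\gamma e^{-x},\qquad\gamma>0.$$

*Proof of (a).* Fix $\nu\in\mathscr V$. Let $u,u'$ be late terms of a flat sequence for $\nu^*$, and consider

$$H_1(x)=h_\nu(x)K(x/u),\qquad H_2(x)=h_{\nu^t}(c_tx)K(x/u').$$

Each belongs to some $\mathscr H(\omega)$. Dilating $H_2$ gives a pair in $\mathscr A_2$, and only multiplies $y$ by a constant. Hence the normalized measure $[x^{s/2}H_1,x^{s/2}H_2]$ is the distribution of $RG/G'$ for some independent $R>0$. This property is preserved under weak limits on $(0,\infty)$, because the corresponding variables $R$ are tight.

Let $t\to\infty$, and then let $u'$ run along the flat sequence. If $Y$ has distribution proportional to $x^{s/2}H_1(x)\,dx/x$ and is independent of $G'$, we find that $Y/G'$ is distributed as some $RG/G'$. Cancelling the characteristic function of $\log G'$ shows that $Y$ is distributed as $RG$. Thus $H_1$ is almost everywhere the Laplace transform of a positive measure, whose mass is at most 1 because $H_1\le1$.

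Now let $u$ run along the flat sequence, and take a vague limit of these measures. We obtain

$$\theta_\nu h_\nu(x)=\int e^{-\beta x}\,U_\nu(d\beta).$$

The mass of $U_\nu$ is $\theta_\nu$, since $h_\nu$ has essential supremum 1. It has no atom at zero, since $\nu((1,\infty))<\infty$. Integrating against $(1-e^{-ux})\,dx/x$ gives (4).

*Proof of (b).* We use the standard representation of generalized Gamma convolutions [12, 15]. By (4), $X_i$ is distributed as $\int\beta^{-1}\Gamma_i(d\beta)$, where $\Gamma_i$ is a Gamma random measure with shape measure $\alpha_iU_{\nu_i}$. The total mass of $\Gamma_i$ is a Gamma variable with shape $\alpha_i\theta_{\nu_i}$, and it is independent of the normalized measure.

Given the normalized measures, the $X_i$ are therefore independent Gamma variables. Their shapes sum to a number in $[s_0,s]$, and the ratios of their rates are at most $\kappa$.

*Proof of (c).* By (b), the inferences of $\mathscr G(s_0,s,\kappa)$ encompass those of the model. For the converse, we first show that every prior of $\mathscr G(s_0,s,\kappa)$ lies in $\mathscr K_M$.

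For $\nu,\nu'\in\mathscr V$ and $\delta>0$, the pair $(\gamma e^{-\delta x}h_\nu,\ \gamma e^{-\delta x}h_{\nu'})$ belongs to $\mathscr A_2$. By (a) and uniqueness, its variable $R$ in (A.12) is distributed as $(\beta'+\delta)/(\beta+\delta)$, where the distribution of $(\beta,\beta')$ is equivalent to $U_\nu\otimes U_{\nu'}$. Letting $\delta\to0$ gives $\sup\mathscr R\ge\kappa$.

Let $\kappa'\in\mathscr R$ with $\kappa'\ge1$. By (A.11), a pair $(\gamma_1e^{-x},\gamma_2e^{-\kappa'x})$ belongs to $\mathscr A_2$. So $\mathscr A_M$ contains a tuple of positive multiples of $e^{-\beta_ix}$ for each vertex $\beta$ of the cube $[1,\kappa']^M$. Products of dilates of these tuples give every $\beta$ in the cube. Lemma 4 and closure now put every prior $\pi$ of $\mathscr G(s_0,s,\kappa)$ in $\mathscr K_M$.

Suppose that $\min_in_i>s$. Write $\pi$ as a vague limit of positive combinations $\mu_t$ of priors of the model. By (b) and (A.1), the density $f_t$ of $\mu_t$ with respect to $dp/\varphi$ satisfies

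$$f_t(p)\le\varphi(p)^{-s}\varphi(p')^{-s}f_t(p')\qquad\text{for all }p,p'.$$

Integrating $p'$ over a compact set gives $f_t\le C\varphi^{-s}$, uniformly in $t$. Since $p^n\varphi^{-s-1}$ is integrable, $\mu_t(fp^n)\to\pi(fp^n)$ for every polynomial $f$. The posterior expectations under $\pi$ therefore lie between the lower and upper expectations of the model.

Finally, suppose that $\kappa<\infty$, and let $n$ be arbitrary. Since $\pi$ is finite, it is a mixture of finite extreme points $\mu=\lim B_t\pi_t$. By the proof of (b) and by (1), the density of $\pi_t$ is within a factor $\kappa^s$ of the Dirichlet density with parameters $a_i^t=\alpha_i^t\theta_{\nu_i^t}$.

Along a subsequence $a^t\to a$, and $\mu$ dominates a positive multiple of $p^a\,dp/\varphi$. Finiteness of $\mu$ forces all $a_i>0$. The $\pi_t$ are then tight in $\Delta_M$, and they converge weakly to $\mu/\mu(1)$. Thus $\pi$ is a mixture of weak limits of priors of the model. The inequalities $\pi_t\big((f-\underline E[f|n])\,p^n\big)\ge0$ pass to weak limits and to mixtures, so they hold for $\pi$. ∎

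### Appendix A.7. Proof of Corollary 1

If $\mathscr V$ is finite, we may take the $\nu_i^t$ in (A.11) to be independent of $t$. By Theorem 1(a), each $h_\nu$ decreases continuously from 1 to 0. So $c_t$ stays away from 0 and $\infty$, and the two functions $h_{\nu_i}$ are themselves exponentials. It follows that $\mathscr R$ is finite.

On the other hand, $\mathscr K_2$ contains the Gamma priors with shapes $(s/2,s/2)$ and any finite ratio of rates in $[1,\kappa]$. By uniqueness in (A.12), all these ratios belong to $\mathscr R$. Hence $\kappa=1$, and every $\nu\in\mathscr V$ equals $\theta_\nu e^{-\beta x}dx/x$ with a common $\beta$. The converse in the homogeneous case is Proposition 1. ∎

### Appendix A.8. Proof of Corollary 2

A Gamma variable is the product of a Beta variable and an independent Gamma variable of any larger shape. So every prior of $\mathscr G(s_0,s,\kappa)$ is a mixture of priors of $\mathscr G(s,s,\infty)$. The first statement now follows from Theorem 1(b), and the displayed bounds are those of [5, Theorem 7]. The last statement follows from Theorem 1(c), because $\mathscr G(s_0,s,\kappa)$ contains $\mathscr G(s,s,1)$. ∎

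## References

[1] P. Walley, Statistical Reasoning with Imprecise Probabilities, Chapman & Hall, 1991.

[2] P. Walley, Inferences from multinomial data: learning about a bag of marbles, Journal of the Royal Statistical Society B 58 (1996) 3–57.

[3] G. de Cooman, E. Miranda, E. Quaeghebeur, Representation insensitivity in immediate prediction under exchangeability, International Journal of Approximate Reasoning 50 (2009) 204–216.

[4] G. de Cooman, J. De Bock, M. A. Diniz, Coherent predictive inference under exchangeability with imprecise probabilities, Journal of Artificial Intelligence Research 52 (2015) 1–95.

[5] F. Mangili, A. Benavoli, New prior near-ignorance models on the simplex, International Journal of Approximate Reasoning 56 (2015) 278–306.

[6] S. Favaro, G. Hadjicharalambous, I. Prünster, On a class of distributions on the simplex, Journal of Statistical Planning and Inference 141 (2011) 2987–3004.

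[7] E. Lukacs, A characterization of the gamma distribution, Annals of Mathematical Statistics 26 (1955) 319–324.

[8] J. Fabius, Two characterizations of the Dirichlet distribution, Annals of Statistics 1 (1973) 583–587.

[9] L. F. James, A. Lijoi, I. Prünster, Conjugacy as a distinctive feature of the Dirichlet process, Scandinavian Journal of Statistics 33 (2006) 105–120.

[10] S. Bacallado, M. Battiston, S. Favaro, L. Trippa, Sufficientness postulates for Gibbs-type priors and hierarchical generalizations, Statistical Science 32 (2017) 487–500.

[11] J. M. Dickey, Three multidimensional-integral identities with Bayesian applications, Annals of Mathematical Statistics 39 (1968) 1615–1628.

[12] L. Bondesson, Generalized Gamma Convolutions and Related Classes of Distributions and Densities, Springer, 1992.

[13] R. R. Phelps, Lectures on Choquet's Theorem, 2nd edition, Springer, 2001.

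[14] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd edition, Wiley, 1971.

[15] L. F. James, B. Roynette, M. Yor, Generalized Gamma convolutions, Dirichlet means, Thorin measures, with explicit examples, Probability Surveys 5 (2008) 346–415.
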